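# Rank needed for a perfect ordinal tensor fit, monotone Fisher information and the hardest tensors

Claude

*Autonomous unpublished manuscript*

## 1 Rank bounds for a perfect fit

The goal is to find how large the Tucker rank must be before an ordinal tensor model reproduces its data exactly. Let $\mathcal Y\in[K]^{d\times\cdots\times d}$ have order $N\ge3$, with $d,K\ge2$, and let $F$ be the logistic distribution function. Lee [1] (see also [2]) minimizes

$$\mathcal L_{\mathcal Y}(\Theta,\alpha)=-\sum_\omega\log\big[F(\alpha_{y_\omega}+\theta_\omega)-F(\alpha_{y_\omega-1}+\theta_\omega)\big],\qquad -\infty=\alpha_0<\dots<\alpha_K=\infty,$$

over tensors $\Theta$ of a given Tucker rank. Algorithm 4 of [1] also optimizes the bin boundaries $\alpha$. One simulation there ends about 200 below the loss of the true parameter. I ask at which rank the loss can be driven to zero when the boundaries are free, and which data need the highest rank.

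Throughout, $c,C>0$ depend only on $N$ and may change from line to line. Norms of tensors are entrywise, and $\|\cdot\|$ is the Euclidean norm.

**Definition 1.** *For real numbers $t_0<\dots<t_K$, let $Q(\mathcal Y,t)=\prod_\omega(t_{y_\omega-1},t_{y_\omega})$. A real tensor fits $\mathcal Y$ if it lies in $Q(\mathcal Y,t)$ for some $t$. Let $r(\mathcal Y)$ be the least $r$ such that a tensor of Tucker rank at most $(r,\dots,r)$ fits $\mathcal Y$.*

This is exactly the least rank at which $\inf_{\Theta,\alpha}\mathcal L_{\mathcal Y}=0$. If $X$ fits, take $\Theta=-\lambda X$ and $\alpha_l=\lambda t_l$ for $0<l<K$, and let $\lambda\to\infty$. Conversely, a loss below $\log2$ gives every observed label probability above $1/2$, and then $-\Theta$ fits.

For a law $p$ on $[K]$, put $p_0=p_{K+1}=0$. For $0\le l\le K$, define the weight $w_l=p_l+p_{l+1}$ and the discrete score $u_l=(p_l-p_{l+1})/w_l$, with $0/0=0$.

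**Definition 2.** *The monotone Fisher information of $p$ is*

$$J(p)=\max_{t_0\le\dots\le t_K}\sum_{l=0}^Kw_l(2u_lt_l-t_l^2).$$

This is a discrete version of the antitonic information in [3]. Trying $t_l=(2l-K)/K^2$ gives a lower bound, and dropping monotonicity gives an upper bound:

$$\frac2{K^2}\le J(p)\le\sum_{l=0}^K\frac{(p_l-p_{l+1})^2}{p_l+p_{l+1}}\le2.\tag{1}$$

The middle inequality is an equality when $u_l$ is nondecreasing. In particular, the uniform law has $J=2/K$.

Theorem 1 says that $J$ determines, up to constants, how much rank can be saved.

**Theorem 1.** *Let $N\ge3$ and let the entries of $\mathcal Y$ be i.i.d. with law $p$. Suppose $K\le d$ and $J(p)\,d\ge C\log d$. Then, with probability at least $1-Cd^{-2}$,*

$$c\,J(p)\,d\ \le\ d-r(\mathcal Y)\ \le\ C\,J(p)\,d.$$

One might expect uniform labels to be the hardest, since they have the most entropy. Theorem 2 shows that this is false when $K$ is large.

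**Theorem 2.** *Let $N\ge3$ and $2\le K\le c\sqrt{d/\log d}$. Then*

$$c\,\frac d{K^2}\ \le\ d-\max_{\mathcal Y}r(\mathcal Y)\ \le\ C\,\frac d{K^2}.$$

*In contrast, all but a fraction $Cd^{-2}$ of the tensors in $[K]^{d\times\cdots\times d}$ satisfy $cd/K\le d-r(\mathcal Y)\le Cd/K$.*

*Proof of Theorems 1 and 2.* Theorem 1 combines Theorem 3 and Theorem 4(b) below. Applied to the uniform law, it gives the last claim of Theorem 2. Theorem 4(a) with $B=K$ gives $d-r(\mathcal Y)\ge cd/K^2$ for every $\mathcal Y$.

For a hard tensor, take $p_l\propto\sin^2(\pi l/(K+1))$. Then $\sqrt p$ is the lowest Dirichlet eigenvector of a path, so (1) gives

$$J(p)\le2\sum_{l=0}^K(\sqrt{p_l}-\sqrt{p_{l+1}})^2=8\sin^2\frac{\pi}{2K+2}\le\frac{20}{K^2}.$$

By Theorem 3, some tensor has $d-r(\mathcal Y)\le Cd/K^2$. □

Both directions use the next two lemmas.

**Lemma 1.** *Definition 2 has a maximizer $\tau$ with $|\tau_l|\le1$. If $y\sim p$ and $J=J(p)$, then*

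$$E\tau_y=\frac J2,\qquad E\tau_{y-1}=-\frac J2,\qquad E(\tau_{y-1}^2+\tau_y^2)=J,\qquad\sum_{l\ge k}w_l\tau_l\ge p_k\quad(k\in[K]).$$

*In particular, $\kappa(y)=\max(|\tau_{y-1}|,|\tau_y|)$ satisfies $\kappa\le1$ and $E\kappa^2\le J$.*

*Proof.* The objective equals $\sum w_lu_l^2-\sum w_l(t_l-u_l)^2$. Clipping $t$ to $[-1,1]$ cannot decrease it, so $\tau$ exists by compactness.

Rescaling $\tau$ gives $\sum w_lu_l\tau_l=\sum w_l\tau_l^2=J$. These sums are $E(\tau_y-\tau_{y-1})$ and $E(\tau_{y-1}^2+\tau_y^2)$. Adding a constant to $\tau$ gives $E(\tau_{y-1}+\tau_y)=\sum w_l\tau_l=\sum w_lu_l=0$. Adding $\epsilon\mathbb 1(l\ge k)$ with $\epsilon\downarrow0$ gives $\sum_{l\ge k}w_l\tau_l\ge\sum_{l\ge k}w_lu_l=p_k$. □

**Lemma 2.** *Let $y$ be a vector or tensor of labels, and put $h_{y,t}(z)=\sum_i\max(z_it_{y_i-1},z_it_{y_i})$. A subspace $U$ meets $Q(y,t)$ if and only if $h_{y,t}(z)>0$ for every nonzero $z\in U^\perp$.*

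*Proof.* The function $h_{y,t}$ is the support function of the open box $Q(y,t)$. The box misses $U$ exactly when some hyperplane containing $U$ has the box strictly on one side. □

## 2 Proof of the lower bound on the rank

The lower bound holds in each mode separately, and the entries need not have the same law.

**Theorem 3.** *Let $N\ge3$ and $K\le d$. Suppose the entries of $\mathcal Y$ are independent and each law has monotone Fisher information at most $J$. With probability at least $1-2Ne^{-d^2/2}$, every tensor that fits $\mathcal Y$ has Tucker ranks $r_k\ge d-C(Jd+1)$ for all $k\in[N]$.*

*Proof.* Let $s=\lceil12C_0Jd\rceil+27$, with $C_0$ from Lemma 3. I may assume $s\le c_0d$ for a small absolute constant $c_0$, because otherwise the claim is trivial.

Fix a mode $k$ and choose $d^2$ of its fibers, $y^1,\dots,y^{d^2}$. For a subspace $U\subset\mathbb R^d$ of codimension $s$, let

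$$\mathcal S(U,t)=\{y\in[K]^d:U\cap Q(y,t)\ne\emptyset\}.$$

A fit with $r_k\le d-s$ places all the $y^j$ in one such set. Call this event $\mathcal E$. For fixed $(U,t)$, Lemma 3 gives $P(y^j\in\mathcal S(U,t))\le\beta:=e^{-s/12}$. It remains to pay for the choice of $(U,t)$, which I do by double sampling.

Let $M=\lceil1/\beta\rceil$. Form a $d^2\times M$ array of independent vectors whose $j$-th row consists of copies of $y^j$. Mark one uniformly random position in each row, and regard the marked vectors as the data.

On $\mathcal E$, choose $(U,t)$ from the marked vectors alone. The expected number of unmarked vectors in $\mathcal S(U,t)$ is at most $d^2$. So, with conditional probability at least $1/2$, this set covers at most $3d^2$ positions in total.

Now condition on the array. A fixed set of at most $3d^2$ positions contains all the marks with probability at most $(3/M)^{d^2}$, by the AM–GM inequality. Therefore

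$$P(\mathcal E)\le2T(3\beta)^{d^2}\le2Te^{-sd^2/24},\tag{2}$$

where $T$ bounds the number of subsets of the array cut out by the sets $\mathcal S(U,t)$.

To bound $T$, write $U^\perp$ as the range of $V\in\mathbb R^{d\times s}$. For $I\subset[d]$ with $|I|=s-1$, let $z^I_i$ be the determinant formed by the rows $I$ of $V$ followed by row $i$. Then $z^I\in U^\perp$. The intersection of $U^\perp$ with a closed orthant is a pointed cone whose extreme rays are spanned by vectors $\pm z^I$, and $h_{y,t}$ is linear on this cone. By Lemma 2, $y\in\mathcal S(U,t)$ exactly when $h_{y,t}(\pm z^I)>0$ for all nonzero $z^I$.

The $z^I_i$ are $d\binom d{s-1}$ polynomials of degree at most $s$ in the $D=ds+K+1\le3ds$ variables $(V,t)$. Once their signs are fixed, the values $h_{y,t}(\pm z^I)$ over the array are $2d^2M\binom d{s-1}$ polynomials of degree at most $s+1$.

Any $q$ real polynomials of degree at most $k$ in $D$ variables have at most $(50kq)^D$ sign patterns, zeros included [4, Theorem 6.2.1]. Apply this twice, using $\log d\le s\log(ed/s)$ and $\log M\le s$. For an absolute constant $C_1$,

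$$\log T\le C_1\,ds^2\log(ed/s)\le sd^2/48,$$

provided $c_0$ is small. By (2), $P(\mathcal E)\le2e^{-d^2/2}$. A union bound over the modes finishes the proof. □

Lemma 3 is the main step. The boundaries may live on arbitrarily different scales, so the proof uses only their order. The idea is to widen the bins at random while keeping one vertex of the feasible region optimal.

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Fix a subspace $U\subset\mathbb R^d$ of codimension $s\ge1$ and boundaries $t_0<\dots<t_K$. If $y_1,\dots,y_d$ are independent labels whose laws have monotone Fisher information at most $J$, then*

$$P\big(U\cap Q(y,t)\ne\emptyset\big)\le\exp(C_0Jd-s/6).$$

*Proof.* Write $\mathcal S=\mathcal S(U,t)$.

**1. One vertex for each labeling.** Take a small generic translate $U'$ of $U$. It still meets $Q(y,t)$ for every $y\in\mathcal S$, and

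(G1) no point of $U'$ has more than $d-s$ coordinates in $\{t_0,\dots,t_K\}$.

Take also a generic $g\in\mathbb R^d$, so that

(G2) no vector of $g+U^\perp$ has more than $s$ zero coordinates.

Each requirement excludes only finitely many proper affine subspaces.

For $y\in\mathcal S$, let $x$ minimize $\langle g,\cdot\rangle$ over $U'\cap\overline{Q(y,t)}$. Linear programming duality gives $z\in g+U^\perp$ such that

$$z_i>0\ \Rightarrow\ x_i=t_{y_i-1},\qquad z_i<0\ \Rightarrow\ x_i=t_{y_i}.$$

By (G1) and (G2), $z$ has exactly $s$ zeros, and at those coordinates $x_i$ is strictly inside its bin. Thus $(x,z)$ determines $y$. Put $\sigma(y)=\operatorname{sign}(z)$.

**2. Disjoint families of boxes.** Let $\mathcal B(y)$ consist of the sequences of integer pairs $0\le a_i\le b_i\le K$ with

$$a_i=y_i-1\ \text{ if }z_i>0,\qquad b_i=y_i\ \text{ if }z_i<0,\qquad a_i<y_i\le b_i\ \text{ if }z_i=0.$$

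I claim that these families are disjoint. Suppose a sequence lies in $\mathcal B(y)\cap\mathcal B(y')$, and let $(x',z')$ belong to $y'$. Both $x$ and $x'$ lie in $\prod_i[t_{a_i},t_{b_i}]$, so

$$z_i(x_i'-x_i)\ge0\ge z_i'(x_i'-x_i)\quad\text{for every }i.$$

Since $z-z'\in U^\perp$ and $x'-x\in U$, the two sides have equal sums. Hence every term vanishes.

So $x_i=x_i'$ is a boundary value wherever $z_i\ne0$ or $z_i'\ne0$. By (G1), $z$ and $z'$ have the same support. If $z\ne z'$, the line through them contains a vector with one more zero, contradicting (G2). If $x\ne x'$, the line through them contains a point with one more boundary coordinate, contradicting (G1). Thus $y=y'$.

**3. A measure on boxes.** Fix a coordinate with law $p$, and take $\tau$ from Lemma 1. I suppress their dependence on the coordinate. Define measures on $\{0,\dots,K\}$ by

$$\mu^-(l)=p_{l+1}(1-\tau_l/2),\qquad\mu^+(l)=p_l(1+\tau_l/2).$$

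By Lemma 1, both have mass $1+J(p)/4$, and for $k\in[K]$,

$$\sum_{l\ge k}\big(\mu^+(l)-\mu^-(l)\big)=p_k+\frac12\sum_{l\ge k}w_l\tau_l\ge\frac32p_k.$$

Their quantile coupling $\mu$ is therefore supported on pairs $a\le b$, and $\mu(a<k\le b)\ge\frac32p_k$.

For $\sigma\in\{-1,0,1\}^d$, put $\Lambda(\sigma,y)=\sum_if_{\sigma_i}(y_i)$, where

$$f_1(l)=\log(1-\tau_{l-1}/2),\qquad f_{-1}(l)=\log(1+\tau_l/2),\qquad f_0=0.$$

The product of the couplings has total mass at most $e^{Jd/4}$. It gives $\mathcal B(y)$ mass at least $P(y)(3/2)^se^{\Lambda(\sigma(y),y)}$. By disjointness,

$$\sum_{y\in\mathcal S}P(y)e^{\Lambda(\sigma(y),y)}\le(2/3)^se^{Jd/4}.$$

Let $\Sigma$ be the set of sign vectors of $\mathbb Rg+U^\perp$. The Cauchy–Schwarz inequality gives

$$P(\mathcal S)^2\le(2/3)^se^{Jd/4}\,E\max_{\sigma\in\Sigma}e^{-\Lambda(\sigma,y)}.\tag{3}$$

**4. The maximum over signs.** For $|v|\le1/2$ we have $\log(1+v)\ge v-v^2$. Lemma 1 then gives $Ef_{\pm1}(y_i)\ge0$, so $E\Lambda(\sigma,y)\ge0$ for each fixed $\sigma$. By symmetrization with independent random signs $\varepsilon_i$, the expectation in (3) is at most $Ee^{2\Xi}$, where

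$$\Xi=\max_{\sigma\in\Sigma}\sum_i\varepsilon_if_{\sigma_i}(y_i).$$

Note that $|f_{\pm1}|\le\kappa$, and put $W=\sum_i\kappa(y_i)^2$.

Dudley's entropy bound gives $E\max_A\sum_{i\in A}\varepsilon_iv_i\le C'\sqrt k\,\|v\|$ when $A$ ranges over a class of VC dimension at most $k$ [5, Theorems 8.1.3 and 8.3.18]. The sets $\{i:\sigma_i=1\}$ form a class of VC dimension at most $s+1$, and so do the sets $\{i:\sigma_i=-1\}$. Hence $E_\varepsilon\Xi\le2C'\sqrt{(s+1)W}$. The bounded differences inequality now gives

$$E_\varepsilon e^{2\Xi}\le\exp\big(4C'\sqrt{(s+1)W}+2W\big)\le\exp(s/20+C''W),$$

where $C'$ and $C''$ are absolute. Since $\kappa^2\le1$ and $E\kappa^2\le J$, we have $Ee^{C''W}\le\exp(e^{C''}Jd)$. Substitute this into (3) and use $\log(3/2)-1/20>1/3$. □

## 3 Fitting algorithm and its accuracy

### 3.1 Algorithm construction

To match Theorem 3 up to a constant, the factor matrices need not be learned. One Gaussian test matrix supplies all of them, and the remaining problem is linear.

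**Algorithm 1** Ordinal fit with random factors

1. **Input:** $\mathcal Y$ and an integer $1\le s<d$.
2. Draw $G\in\mathbb R^{d\times s}$ with i.i.d. $N(0,1)$ entries, independently of $\mathcal Y$.
3. Let $A\in\mathbb R^{d\times(d-s)}$ be an orthonormal basis of $\ker G^T$.
4. Solve the strict linear inequalities $t_0<\dots<t_K$ and $\mathcal C\times_1A\cdots\times_NA\in Q(\mathcal Y,t)$ for $(\mathcal C,t)$.
5. **Return** $(\mathcal C,A,t)$ if a solution exists.

Success shows that $r(\mathcal Y)\le d-s$.

Let $\Pi$ be the orthogonal projection onto the range of $G$, and let $\Pi_k$ apply $\Pi$ to every mode-$k$ fiber. The tensors available in line 4 form the orthogonal complement of

$$\mathcal V=\operatorname{range}\Pi_1+\dots+\operatorname{range}\Pi_N.$$

For a real tensor $X$, write $\psi(X)=d^{-1}\max_f\|G^TX_f\|$, where $f$ runs over the fibers of all modes.

### 3.2 Accuracy proof

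**Theorem 4.** *There are $c,C>0$ such that Algorithm 1 succeeds with probability at least $1-Cd^{-2}$ in each of the following cases.*

*(a) $\mathcal Y$ is fixed, and for some numbers $l_0$ and $B\ge1$, every fiber of $\mathcal Y-l_0$ has norm at most $B\sqrt d$. Also $d/B^2\ge C\log d$ and $s=\lceil cd/B^2\rceil$. In this case equally spaced boundaries suffice.*

*(b) The entries of $\mathcal Y$ are i.i.d. with law $p$. Also $J(p)d\ge C\log d$ and $s=\lceil cJ(p)d\rceil$.*

*Proof.* Let $q=2\lceil\log d\rceil$. I take $c$ small and then $C$ large, so that $q\le s\le\eta d$, with $\eta$ from Lemma 4.

Suppose $X$ is independent of $G$ and $E\|X_f\|^q\le v^q$ for every fiber. Given $X$, the variable $\|G^TX_f\|$ is distributed as $\|X_f\|\chi_s$, and $E\chi_s^q\le(s+q)^{q/2}$. Summing over the $Nd^{N-1}$ fibers gives

$$\big(E\psi(X)^q\big)^{1/q}\le C_3\,v\sqrt s/d,\tag{4}$$

where $C_3$ depends only on $N$.

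(a) Put $X=\mathcal Y-l_0$ and $t_l=l-l_0+1/2$. Then

$$h_{\mathcal Y,t}(Z)=\langle Z,X\rangle+\tfrac12\|Z\|_1.$$

Let $C_2$ and $\mathcal G$ be the constant and the event in Lemma 4. For small $c$, inequality (4) with $v=B\sqrt d$ and Markov's inequality give $C_2\psi(X)<1/2$, except with probability $e^{-q}\le d^{-2}$. On $\mathcal G$, it follows that $h_{\mathcal Y,t}(Z)>0$ for all nonzero $Z\in\mathcal V$. Lemma 2 gives the fit.

(b) Write $J=J(p)$ and take $\tau$ from Lemma 1. That lemma gives $Eh_{\mathcal Y,\tau}(Z)=\frac J2\|Z\|_1$ for every fixed $Z$. Define

$$\Gamma=\sup_{Z\in\mathcal V,\ \|Z\|_1\le1}\Big|h_{\mathcal Y,\tau}(Z)-\frac J2\|Z\|_1\Big|.$$

The summand of $h_{\mathcal Y,\tau}$ at $\omega$ vanishes at zero and is $\kappa(y_\omega)$-Lipschitz. Let $X_\omega=\varepsilon_\omega\kappa(y_\omega)$, with independent random signs $\varepsilon_\omega$. Symmetrization and the contraction principle [6, Lemma 6.3 and Theorem 4.12] each cost a factor 2, so

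$$E[\Gamma^q\mid G]\le4^q\,E\Big[\sup_{Z\in\mathcal V,\ \|Z\|_1\le1}|\langle Z,X\rangle|^q\ \Big|\ G\Big].$$

On $\mathcal G$, the supremum on the right is at most $(C_2\psi(X))^q$.

Each $\|X_f\|^2$ is a sum of independent $[0,1]$-valued variables and has mean at most $Jd$. Expanding its power gives $E\|X_f\|^q\le(Jd+q)^{q/2}\le(2Jd)^{q/2}$. By (4), for small $c$,

$$\big(E\,\mathbb 1_{\mathcal G}\Gamma^q\big)^{1/q}\le4C_2C_3\sqrt{2Js/d}\le\frac J{4e}.$$

Hence $\Gamma\le J/4$ with probability at least $1-d^{-2}-2e^{-\eta d}$. In that case $h_{\mathcal Y,\tau}(Z)\ge\frac J4\|Z\|_1$ on $\mathcal V$.

The boundaries $t_l=\tau_l+Jl/(8K)$ are strictly increasing, and they change $h$ by at most $\frac J8\|Z\|_1$. Lemma 2 gives the fit. □

For a single fiber, the next lemma is the dual form of a Kashin representation [7]. The extra difficulty for tensors is that an entrywise correction in one mode destroys the rank constraints in the others.

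**Lemma 4.** *There are $\eta,C_2>0$ depending only on $N$ with the following property. If $s\le\eta d$, there is an event $\mathcal G$, determined by $G$ and of probability at least $1-2e^{-\eta d}$, on which*

$$|\langle Z,X\rangle|\le C_2\,\psi(X)\,\|Z\|_1\qquad\text{for all }Z\in\mathcal V\text{ and all }X.$$

*Proof.* Put $\gamma=1/(2N)$. For an $a\times s$ standard Gaussian matrix, each of the bounds $s_{\max}\le\sqrt a+\sqrt s+v$ and $s_{\min}\ge\sqrt a-\sqrt s-v$ fails with probability at most $e^{-v^2/2}$.

Take $v=\gamma\sqrt d/6$. Apply the second bound to $G$, and the first to every submatrix with $\lfloor\eta d\rfloor$ rows. For small $\eta$, a union bound gives an event $\mathcal G$ of the stated probability on which

$$\|\Pi x\|\le\frac2{\sqrt d}\|G^Tx\|\ \text{ for all }x,\qquad\|\Pi x\|\le\gamma\|x\|\ \text{ if }|\operatorname{supp}x|\le\eta d.\tag{5}$$

Following [8], call $H\subset[d]^N$ *closed* if every fiber either lies in $H$ or meets $H$ in at most $\eta d$ points. Consider the tensors that are supported on one fiber contained in $H$ and lie in the range of $G$ along that fiber. Let $P_H$ be the orthogonal projection onto their span.

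Fix $Z\in\mathcal V$. For $j\in\mathbb Z$, let $E_j=\{\omega:|z_\omega|>2^j\}$. Lemma 6 gives closed sets $H_j\supset E_j$ with $H_j\supset H_{j+1}$ and $|H_j|\le C|E_j|$. Put $Z_j=Z-P_{H_j}Z$. Lemma 5 and (5) give

$$\|Z_j\|\le2\sqrt N\,\|Z\mathbb 1_{|Z|\le2^j}\|,\qquad\|P_{H_j}X\|^2\le8N|H_j|\,\psi(X)^2.$$

Thus $Z_j=0$ for very negative $j$. Also $Z_j=Z$ for large $j$, and $Z_{j+1}-Z_j=P_{H_j}Z_{j+1}$. Telescoping and the Cauchy–Schwarz inequality give

$$\begin{aligned}|\langle Z,X\rangle|&\le\sum_j\|Z_{j+1}\|\,\|P_{H_j}X\|\\&\le C\psi(X)\Big(\sum_j2^j|E_j|\Big)^{1/2}\Big(\sum_j2^{-j}\|Z\mathbb 1_{|Z|\le2^{j+1}}\|^2\Big)^{1/2}.\end{aligned}$$

Summing a geometric series at each entry bounds the two sums by $2\|Z\|_1$ and $4\|Z\|_1$. □

**Lemma 5.** *Assume (5), and let $H$ be closed. For all $Z\in\mathcal V$ and all $X$,*

$$\|Z-P_HZ\|\le2\sqrt N\,\|Z\mathbb 1_{H^c}\|,\qquad\|P_HX\|^2\le2\sum_{f\subset H}\|\Pi X_f\|^2.$$

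*Proof.* Put $Z'=Z-P_HZ$. Then $Z'\in\mathcal V$, and $Z'=Z$ outside $H$. On a fiber inside $H$ we have $\Pi Z'_f=0$. Every other fiber meets $H$ in at most $\eta d$ points. Hence (5) gives

$$\|\Pi_kZ'\|\le\gamma\|Z'\|+\|Z\mathbb 1_{H^c}\|.$$

The $\Pi_k$ commute and $Z'\in\mathcal V$, so $\|Z'\|^2\le\sum_k\|\Pi_kZ'\|^2$. Since $\gamma\sqrt N\le1/2$, the first inequality follows.

For the second, let $P_k$ apply $\Pi$ to the mode-$k$ fibers inside $H$ and set the other mode-$k$ fibers to zero. For $k\ne l$, both $P_k$ and $P_l$ act separately on each two-dimensional slice in directions $k,l$. There are two cases.

1. The slice lies in $H$. Then $P_k$ and $P_l$ commute on it, so $P_kP_l+P_lP_k\succeq0$ there.
2. The slice has a point outside $H$. The mode-$k$ fiber through that point shows that at most $\eta d$ mode-$l$ fibers of the slice lie in $H$. By (5), $\|P_kP_l\|_{\rm op}\le\gamma$ on the slice.

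In both cases $P_kP_l+P_lP_k\succeq-\gamma(P_k+P_l)$. For $R=\sum_kP_k$, this gives

$$R^2\succeq\big(1-(N-1)\gamma\big)R\succeq R/2.$$

So every nonzero eigenvalue of $R$ is at least $1/2$. Since $R$ and $P_H$ have the same range, $P_H\preceq2R$. □

The last lemma is a version of the closure lemma of Kalachev and Panteleev [8]. I include a proof for completeness.

**Lemma 6.** *Every $E\subset[d]^N$ lies in a closed set $H(E)$ with $|H(E)|\le C|E|$, and $H(E)$ can be chosen increasing in $E$.*

*Proof.* Put $\delta=\eta2^{-N}$. Call a set obtained by fixing all but $j$ indices a $j$-flat. Let $H(E)$ be the union, over $0\le j\le N$, of the $j$-flats in which $E$ has density at least $\delta^j$. This set contains $E$ and is increasing in $E$. Parallel flats are disjoint, so $|H(E)|\le2^N\delta^{-N}|E|$.

Suppose a mode-$k$ fiber meets $H(E)$ in more than $\eta d$ points without lying in it. Each such point lies in a selected flat whose set of free directions omits $k$. At least $\delta d$ of these flats have the same set $I$ of free directions. They are disjoint and lie in the flat through the fiber with free directions $I\cup\{k\}$. So $E$ has density at least $\delta^{|I|+1}$ in that flat. The fiber then lies in $H(E)$, a contradiction. □

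## 4 Application to the ordinal tensor model

Theorems 3 and 4(a) also cover data with a signal. The signal below may have any rank.

**Corollary 1.** *Let $N\ge3$, and draw the entries of $\mathcal Y$ independently with $P(y_\omega\le l)=F(\alpha_l+\theta_\omega)$, where $\|\Theta\|_\infty\le b$. Suppose the finite boundaries have equal spacing $\Delta\le1$, and that*

$$\alpha_2\le-b-2\log(1/\Delta),\qquad\alpha_{K-2}\ge b+2\log(1/\Delta).$$

*Keep $b$, $K$ and $\alpha$ fixed and let $d\to\infty$. With probability tending to one,*

$$\frac{c\,\Delta^2d}{(1+b)^2}\ \le\ d-r(\mathcal Y)\ \le\ C\Delta^2d.$$

*Proof.* The logarithm of the logistic density is 1-Lipschitz. Hence $|u_l|\le\tanh(\Delta/2)$ for $2\le l\le K-2$. The other four weights $w_l$ sum to at most $2P(y\le2)+2P(y\ge K-1)\le4\Delta^2$. By (1), every entry has $J\le5\Delta^2$, and Theorem 3 gives the upper bound.

The label $y_\omega$ is the index of the bin containing $\xi_\omega-\theta_\omega$, where $\xi_\omega$ is standard logistic. If $l_0$ is the bin containing zero, then $|y_\omega-l_0|\le1+(|\xi_\omega|+b)/\Delta$. By Hoeffding's inequality and a union bound over the fibers, Theorem 4(a) applies with $B=C(1+b)/\Delta$, with probability tending to one. □

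## 5 Comments and open questions

1. **Earlier rank bounds.** For matrices, the binary version of $r(\mathcal Y)$ is the sign rank up to an additive 1 [9, 10], and an ordinal version appears in [11]. The usual lower bound counts sign patterns [9]. For fixed $K$ and large $d$, a direct count of that kind gives only $d-r(\mathcal Y)=O(d/\log K)$. By Theorem 2, no bound valid for most tensors can improve on order $d/K$, while the worst case has order $d/K^2$. I know of no earlier result that determines the dependence on $K$ or on $p$.

2. **Earlier separation results.** Cover [12] and Candès and Sur [13] give sharp thresholds for binary labels, with designs in general position and Gaussian designs respectively. Deterministic separation criteria for ordinal models are given in [14]. Erasure capacity of tensor codes [15] concerns exact linear constraints on a random set of entries. Theorem 3 differs in allowing both the design and the boundaries to be chosen after seeing the data.

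3. **Borrowed tools.** Charging a cell to its lowest vertex, double sampling, dyadic level sets and squaring a sum of projections are standard devices. Lemma 4 is a real $\ell_1$ counterpart of product expansion for codes [8].

4. **What is not proved.** The constants are not sharp, so the theorems make no numerical prediction for the simulations in [1] with $K=3$ and $d\le30$. Square matrices are not covered, because Theorem 3 uses $d^2$ fibers. Does $r(\mathcal Y)/d$ converge for every fixed law $p$, and what is the limit?
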